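# A short proof that cross-study and randomized cross-validation agree as studies accumulate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are pooled from $m$ studies, prediction error can be assessed by holding out random samples (randomized cross-validation, RCV) or whole studies (cross-study validation, CSV). For two classes, i.i.d. studies and unlimited data within each study, Chang and Geman proved that the CSV error is never below the RCV error, that the expected RCV error is nondecreasing in $m$, and that both errors tend to the Bayes rate of the population. We give a short, self-contained proof of all three statements under the original hypotheses. Each study is represented by the difference of its two weighted class densities. The gap between the errors is then an average of integrals of nonnegative functions, each taken over the set where one study reverses the decision. This identity orders the two errors, and their convergence follows from the law of large numbers and three elementary inequalities. An example shows that the hypothesis on ties cannot be dropped from the almost sure statement.

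Key words: Cross-study validation, Bayes error, mixture model, leave-one-out, $L^1$ distance.

## 1 Introduction

We revisit the comparison between two ways of validating a classifier learned from several sources of data. Suppose that each of $m$ "studies" supplies samples from two classes, with distributions that vary from one study to the next. In *randomized cross-validation* (RCV) the samples are pooled before being split, so training and test data come from the same mixture. In *cross-study validation* (CSV) each study serves once as the test set for a classifier trained on the rest. Prompted by the gene expression experiments of Ma et al (2013), Chang and Geman (2015) analyzed the resulting error rates, $e_{RCV}(m)$ and $e_{CSV}(m)$, when the studies are drawn at random and their distributions are known exactly. For other treatments of validation across sources, see Trippa et al (2015) and Afendras and Markatou (2016).

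Chang and Geman compare the two rates through a lemma about mixtures, proved with a six-cell partition of the sample space and an auxiliary pair of densities. They obtain the limits by following the random decision regions point by point. That route involves a separate analysis on the set of ties, the generalized dominated convergence theorem, and the simultaneous convergence of all $m$ leave-one-out regions. We know of no other proof of their full result.

Several ingredients of our argument are classical. The expression of the Bayes rate by an $L^1$ norm, and $L^1$ bounds for plug-in rules, can be found in Chapter 2 of Devroye, Györfi and Lugosi (1996). If each study is regarded as one data point, the first two results below are instances of known facts about empirical risk minimization. Leave-one-out loss dominates training loss [see Mukherjee et al (2006)], and the expected minimum of an empirical risk is nondecreasing in the sample size [Norkin, Pflug and Ruszczyński (1998), Mak, Morton and Wood (1999)]. Our proof of Theorem 2 is the averaging argument of Mak, Morton and Wood, written for a norm. We also need a case of the strong law of Mourier (1953), which we prove directly by the argument of Scheffé (1947). From Chang and Geman we keep the use of the pointwise strong law for the mixture densities, and the idea of getting convergence in probability from a nonnegative gap with vanishing mean.

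Our contribution is an exact formula for the gap $e_{CSV}(m)-e_{RCV}(m)$, together with bounds on it that hold for each $m$. These replace both the lemma and the limits of decision regions. The three results, and the reasons for them, are as follows.

1. *The inequality $e_{CSV}(m)\ge e_{RCV}(m)$ always holds.* Adding a study can reverse a decision only in favor of the class which that study prefers.

2. *The mean of $e_{RCV}(m)$ is nondecreasing.* This is the triangle inequality.

3. *Both rates converge to the Bayes rate $e_{opt}$ of the population.* The pooled density converges in $L^1$, and a single study can reverse the decision only where the pooled evidence is nearly balanced.

The model is set up in §2, and the theorems are stated in §3 and discussed in §4. The proofs, in §5, use only the formulas of §2 and standard measure-theoretic probability.

## 2 Mathematical Formulation

The model is that of Chang and Geman (2015):

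$$
\begin{aligned}
Z_1,Z_2,\dots &: \text{ i.i.d. random variables labeling the studies,}\\
p_z(k) &: \text{ the probability of class } k\in\{1,2\} \text{ in study } z,\\
f_z(x|k) &: \text{ the density of the observation } x\in\mathbf R^d \text{ in class } k \text{ of study } z,\\
q_j(x,k)=p_{Z_j}(k)f_{Z_j}(x|k) &: \text{ the joint density of observation and class in the } j\text{th study,}\\
f(x,k)=\mathbb E[q_1(x,k)]=p(k)f(x|k) &: \text{ the joint density in the population.}
\end{aligned}
$$

As usual, $p_z(k)f_z(x|k)$ is jointly measurable in $(z,x)$. Integrals are over $x$ with respect to Lebesgue measure, $\|u\|=\int|u|$, and $t^+=\max(t,0)$.

The Bayes rule for a joint density $q$ chooses class 1 where $q(x,1)>q(x,2)$ and class 2 elsewhere. The rate $e_{opt}$ is the error under $f$ of the Bayes rule for $f$. The rate $e_{RCV}(m)$ is defined in the same way from the pooled density $\bar q_m=\frac1m\sum_{j=1}^m q_j$. For $m\ge2$, the rate $e_{CSV}(m)$ is the average over $j\le m$ of the error under $q_j$ of the Bayes rule for $\frac1{m-1}\sum_{i\le m,\,i\ne j}q_i$.

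All three rates can be expressed through the signed functions

$$
h_j=q_j(\cdot,1)-q_j(\cdot,2),\qquad S_m=h_1+\cdots+h_m,\qquad h=f(\cdot,1)-f(\cdot,2).
$$

The $h_j$ are i.i.d., $\|h_j\|\le1$, and $\mathbb E[h_j(x)]=h(x)$ for almost every $x$. Code a classifier as a function $g$ equal to $+1$ where it chooses class 1 and $-1$ where it chooses class 2. Its error under $q_j$ is

$$
\int\Big(\frac{1-g}{2}\,q_j(\cdot,1)+\frac{1+g}{2}\,q_j(\cdot,2)\Big)=\frac12-\frac12\int g\,h_j,
$$

and the same formula holds under $f$ or $\bar q_m$ with $h$ or $S_m/m$ in place of $h_j$. Put $s(t)=1$ for $t>0$ and $s(t)=-1$ for $t\le0$. The three Bayes rules above are $s(h)$, $s(S_m)$ and $s(S_m-h_j)$. Hence

$$
1-2e_{opt}=\|h\|, \tag{2.1}
$$

$$
1-2e_{RCV}(m)=\frac1m\sum_{j=1}^m\int s(S_m)\,h_j=\frac{\|S_m\|}{m}, \tag{2.2}
$$

$$
1-2e_{CSV}(m)=\frac1m\sum_{j=1}^m\int s(S_m-h_j)\,h_j. \tag{2.3}
$$

## 3 Results

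The three theorems are due to Chang and Geman (2015), and we keep their numbering. The first compares the two rates for a fixed collection of studies.

**Theorem 1.** *Let $m\ge2$. For every realization of the studies, and so with probability one,*
$$e_{CSV}(m)\ge e_{RCV}(m).$$

The second describes the average effect of pooling one more study.

**Theorem 2.** *For every $m\ge1$,*
$$\mathbb E[e_{RCV}(m)]\le\mathbb E[e_{RCV}(m+1)].$$

The third identifies the common limit. Its last assertion involves the set of ties in the population,
$$T=\{x: p(1)f(x|1)=p(2)f(x|2)\ne0\}.$$

**Theorem 3.** *The following limits hold as $m\to\infty$:*

*(a) $e_{RCV}(m)\to e_{opt}$ almost surely;*

*(b) $e_{CSV}(m)\to e_{opt}$ in probability;*

*(c) $e_{CSV}(m)\to e_{opt}$ almost surely, provided $T$ has Lebesgue measure zero.*

The proviso in (c) cannot be omitted. The following example adapts the familiar failure of leave-one-out validation for the majority rule [see Kohavi (1995)].

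**Example.** Let $Z_j=\pm1$ with equal probabilities, and let $p_z(1)=p_z(2)=\frac12$. In study $+1$, class 1 is uniform on $[0,1]$ and class 2 is uniform on $[-1,0)$. In study $-1$ the two distributions are exchanged. Then $h=0$, so $e_{opt}=\frac12$, while $\|h_j\|=1$ for all $j$. Whenever $Z_1+\cdots+Z_m=0$ we have $S_m=0$, and (2.3) gives $e_{CSV}(m)=1$. Since simple random walk is recurrent, this happens infinitely often with probability one.

## 4 Discussion

The only convergence of functions in $m$ that the proof requires is that of the pooled density, which involves no classifier. It enters through the single quantity

$$\delta_m=\|S_m/m-h\|.$$

The classifiers are handled by inequalities valid for each $m$, and the set of ties does not appear until the last line of the proof.

These inequalities also give information about finitely many studies. For $m\ge2$,

$$
\mathbb E[e_{RCV}(m)]\ \le\ e_{opt}\ \le\ \mathbb E[e_{CSV}(m)]\ \le\ \mathbb E[e_{RCV}(m)]+\tfrac12\mathbb E[\delta_{m-1}].
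$$

The first inequality follows from Theorems 2 and 3(a) by bounded convergence, and the third is (5.4) below. The second follows from the equalities in (5.3), because $\int s(S_{m-1})h\le\|h\|$. It reflects the standard fact that leave-one-out validation is unbiased for the error of a rule trained on $m-1$ units, and it answers affirmatively a question in the Discussion of Chang and Geman's manuscript. Like the original analysis, ours concerns the limit of large samples within each study.

## 5 Proofs

Write $\Delta_m=e_{CSV}(m)-e_{RCV}(m)$ for the gap.

**Proof of Theorem 1.** Let $D_{m,j}=\{x: s(S_m(x))\ne s(S_m(x)-h_j(x))\}$ be the set where study $j$ reverses the decision. At each point of this set, either $0<S_m\le h_j$ or $h_j<S_m\le0$. Thus

$$
s(S_m)-s(S_m-h_j)=2s(h_j)\quad\text{and}\quad |S_m|\le|h_j|\qquad\text{on } D_{m,j}. \tag{5.1}
$$

Subtracting (2.3) from (2.2) now gives

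$$
\Delta_m=\frac1m\sum_{j=1}^m\int_{D_{m,j}}|h_j|\ \ge\ 0. \tag{5.2}
$$

□

**Proof of Theorem 2.** We have $mS_{m+1}=\sum_{j=1}^{m+1}(S_{m+1}-h_j)$, and each summand is distributed as $S_m$. By the triangle inequality, $m\,\mathbb E\|S_{m+1}\|\le(m+1)\,\mathbb E\|S_m\|$. By (2.2), this is the assertion. □

**Proof of Theorem 3.** *(a)* For almost every $x$ the means $f(x,1)$ and $f(x,2)$ are finite, so the strong law of large numbers gives $\bar q_m(x,k)\to f(x,k)$ almost surely. By Fubini's theorem, almost surely this convergence holds at almost every $x$. Since $\bar q_m$ and $f$ both have total mass one,

$$
\delta_m\le\sum_{k=1}^2\int\big|f(\cdot,k)-\bar q_m(\cdot,k)\big|=2\sum_{k=1}^2\int\big(f(\cdot,k)-\bar q_m(\cdot,k)\big)^+\longrightarrow0\quad\text{a.s.},
$$

by dominated convergence, the last integrands being at most $f(\cdot,k)$. By (2.1) and (2.2), $|e_{RCV}(m)-e_{opt}|\le\frac12\delta_m$, which proves (a). For (b) and (c) it now suffices to show that $\Delta_m\to0$ in the stated sense.

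*(b)* The terms of (2.3) are identically distributed, and $h_{m+1}$ has mean $h$ and is independent of $S_m$. Therefore, by Fubini's theorem,

$$
1-2\mathbb E[e_{CSV}(m+1)]=\mathbb E\int s(S_m)\,h_{m+1}=\mathbb E\int s(S_m)\,h\ \ge\ \frac{\mathbb E\|S_m\|}{m}-\mathbb E[\delta_m]. \tag{5.3}
$$

The inequality holds because replacing $h$ by $S_m/m$ changes the last integral by at most $\delta_m$. By (2.2) and Theorem 2, $\mathbb E\|S_m\|/m\ge1-2\mathbb E[e_{RCV}(m+1)]$, so

$$
\mathbb E[\Delta_{m+1}]\le\tfrac12\mathbb E[\delta_m]. \tag{5.4}
$$

The right side tends to zero, since $\delta_m\le2$ and $\delta_m\to0$ almost surely. As $\Delta_{m+1}\ge0$, Markov's inequality proves (b).

*(c)* By (5.1),

$$
\int_{D_{m,j}}|h|\ \le\ \delta_m+\frac1m\int_{D_{m,j}}|S_m|\ \le\ \delta_m+\frac1m.
$$

For a positive integer $K$, insert the bound $|h_j|\le K|h|+(|h_j|-K|h|)^+$ into (5.2) to get

$$
\Delta_m\le K\Big(\delta_m+\frac1m\Big)+\frac1m\sum_{j=1}^m\int\big(|h_j|-K|h|\big)^+.
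$$

The first term tends to zero almost surely. The second is an average of i.i.d. random variables with values in $[0,1]$. By the strong law, almost surely $\limsup_m\Delta_m\le\mathbb E\int(|h_1|-K|h|)^+$ for every $K$. Letting $K\to\infty$, with the integrand dominated by $|h_1|$, we obtain

$$
\limsup_{m\to\infty}\Delta_m\ \le\ \mathbb E\int_{\{h=0\}}|h_1|\ \le\ \int_{\{h=0\}}\big(f(\cdot,1)+f(\cdot,2)\big)\ =\ 2\int_T f(\cdot,1)\quad\text{a.s.},
$$

where the second inequality uses $|h_1|\le q_1(\cdot,1)+q_1(\cdot,2)$. The right side vanishes when $T$ has measure zero. Since $\Delta_m\ge0$, this proves (c). □
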